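\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}

\title{Accelerated and Adaptive Optimization Without Memory Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum and per-parameter learning rates are normally paid for with buffers as
large as the model. We count all the memory that an optimizer keeps between steps,
weights included, and show that in two basic convex settings it need not exceed the
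size of the output. Writing down an $\eps$-stationary point of an $L$-smooth convex
function with a minimizer of norm at most $R$ takes $\log_2(LR/\eps)$ bits per
parameter in the worst case. We give a momentum method that finds such a point in
$O(\sqrt{LR/\eps})$ steps, from a nearly optimal number of stochastic gradients, and
exceeds this limit by an arbitrarily small constant fraction of a bit per parameter.
We also give an online method that keeps nothing but its $b$-bit weights. On every
sequence of losses it attains Adagrad's regret bound, up to a constant factor and a
rounding term that no method of that size can avoid.
\end{abstract}

\section{Introduction}

The fastest gradient methods remember more than their current weights. Nesterov's
method~\cite{nesterov} keeps a momentum vector, Adagrad~\cite{duchi,mcmahan} keeps a
vector of second moments, and Adam~\cite{adam} keeps both. A device that can hold a
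model may therefore be unable to train it. Anil, Gupta, Koren and Singer~\cite{sm3}
addressed this with SM3, which shares second moments across sets of parameters. Their
regret bound is close to Adagrad's when the gradients respect the chosen sets, and
can be polynomially larger otherwise. They left the compression of momentum as an
open direction.

We study the question behind both issues: how much more memory does it take to find a
model quickly than to store it? The usual separation of weights from optimizer state
cannot settle this, since bits can be moved from one to the other. We therefore charge
for every bit that survives a step, and put no restriction on the update rule. An
answer up to a constant factor would not settle it either, since the whole overhead
of Adam is a factor of three.

Our main result is an exact answer for finding stationary points of smooth convex
functions. With $d$ parameters, no method succeeds with fewer than
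$d\log_2(LR/\eps)-1$ bits, however long it runs. For every fixed $\alpha>0$ we give a
method that uses
\[
  d\,\big(\log_2(LR/\eps)+\alpha\big)
\]
bits plus a logarithmic number of others, and converges at the accelerated rate
(Theorem~\ref{thm:main}). With mini-batches it is also sample-optimal up to
logarithms. Thus the least memory, the accelerated number of steps and nearly the
fewest samples are attained together. The momentum is kept in the space reserved for
digits of the solution that have not yet been determined.

Our second result removes the second moments, with no assumption on activation
patterns. Each weight is a $b$-bit fixed-point number, and the position of its last
nonzero bit serves as its learning rate. Nothing else is stored, not even a step
counter, and the regret is that of Adagrad up to a constant and a rounding term
(Theorem~\ref{thm:tag}).

One natural case is left open. If accuracy on smooth functions is measured by the
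function value, the output is half as long, and we reach the accelerated rate only
with twice its size. Section~\ref{sec:discussion} gives the trade-off that we can
prove there.

\subsection{Related work}

Adafactor~\cite{adafactor}, SM3~\cite{sm3} and extreme tensoring~\cite{extreme}
compress second moments by imposing a structure on them, and the known regret bounds
degrade when the structure does not fit. Another approach stores each buffer in low
precision~\cite{dettmers}. ECO~\cite{eco} dispenses with high-precision master weights
by feeding their rounding error into the momentum buffer. The closest work to our
second result is that of Golovin et al.~\cite{golovin}. They combine randomized
rounding of the weights with a separate approximate counter~\cite{morris} for each
learning rate. We use both ideas, and make the weight serve as its own counter.

Our memory model is that of Woodworth and Srebro~\cite{ws}. They showed by a packing
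argument that Lipschitz convex optimization needs $\Omega(d\log(1/\eps))$ bits, and
that gradient descent matches this up to a constant factor. Later lower
bounds~\cite{marsden,menart} concern the superlinear memory of cutting-plane methods.
Lin, Kostina and Hassibi~\cite{lin} obtain sharp rates for quantized gradient methods,
but they limit communication and leave memory unbounded. We know of no earlier
accelerated method for general smooth convex functions whose total memory matches the
size of its output even to leading order.

Our accelerated method is built from known components. Its inner iteration is the
stochastic accelerated scheme of Lan~\cite{lan}. Making gradients small through a
sequence of increasingly regularized problems is due to Allen-Zhu~\cite{allenzhu}; see
also~\cite{foster,loz}. Storing low-precision offsets from a moving center is the bit
centering of De Sa et al.~\cite{halp}. Giving up some acceleration in return for
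tolerance to errors goes back to Devolder, Glineur and Nesterov~\cite{dgn}. The last
phase uses a random spherical code from rate-distortion theory~\cite{sakrison}. Our
contribution is a way to arrange these so that the entire state fits within the size
of the output at all times.

\section{Preliminaries}

\subsection{Optimization with bounded memory}

An \emph{$M$-bit optimizer} has a state in $\{0,1\}^M$. In each round it decodes from
the state a point $w\in\reals^d$ and a batch size $B\ge1$. It receives a mini-batch
gradient $g=\nabla f(w)+\zeta$ where, conditionally on the past, $\E\zeta=0$ and
$\E\norm{\zeta}^2\le\sigma^2/B$. The case $\sigma=0$ is that of exact gradients. It
then computes a new state from the old state, $g$ and fresh random coins. The output is
decoded from the final state. All of these maps may depend on a public random string
that is independent of $f$.

Weights, momentum and counters are all part of the state. As in~\cite{ws}, the gradient
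and the workspace used within a single round are not. The number of \emph{samples} is
the sum of the batch sizes. In the online setting, round $t$ supplies a subgradient
$g_t$ of a convex loss $\ell_t$ at the decoded point $w_t$.

Norms are Euclidean unless marked otherwise, and $\Pi_r$ is the projection onto the ball
of radius $r$ about the origin. A function is $L$-smooth if its gradient is
$L$-Lipschitz. Let $\mathcal F(L,R)$ be the class of $L$-smooth convex functions on
$\reals^d$ that have a minimizer $w^\star$ with $\norm{w^\star}\le R$. A point is
\emph{$\eps$-stationary} if its gradient has norm at most $\eps$.

The following volume bounds measure the size of the output. The proofs of the three
claims in this section are in Appendix~\ref{app}.

\begin{claim}\label{clm:size}
(i) If an $M$-bit optimizer outputs an $\eps$-stationary point of every
$f\in\mathcal F(L,R)$ with probability at least $1/2$, then $M\ge d\log_2(LR/\eps)-1$.

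(ii) For every $bd$-bit online optimizer there is $u\in[-1,1]^d$ such that its expected
regret against $u$ on the losses $\ell_t(w)=G\norm{w-u}_1$, $t\le T$, is at least
$2^{-b}GdT/11$.
\end{claim}

\subsection{Rounding}

We use two quantizers. The first, $Q_s$, rounds each coordinate at random to one of the
two adjacent multiples of $s/\sqrt d$, so as to preserve its mean.

\begin{claim}\label{clm:scalar}
We have $\E Q_s(y)=y$ and $\norm{Q_s(y)-y}\le s$. For $\rho\ge s$, a vector in
$(s/\sqrt d)\mathbb Z^d$ of norm at most $\rho$ can be stored in
$d(\log_2(\rho/s)+4)$ bits.
\end{claim}

The second, $V_{\delta,s}$, avoids the additive four bits. Let $0<\delta<1$, and let
$\xi_1,\xi_2,\ldots$ be independent uniform unit vectors, taken afresh in each round from
the public string. Given $y\ne0$, let $I$ be the first index with
$\ip{\xi_I}{y}\ge\sqrt{1-\delta^2}\,\norm y$, and set
\[
  \lambda=(1-\delta^2)\norm y^2/\ip{\xi_I}{y}.
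\]
Round $\lambda$ without bias to an adjacent multiple $\hat\lambda$ of $s$, and put
$V_{\delta,s}(y)=\hat\lambda\,\xi_I$. This vector is stored as the pair of integers
$(I,\hat\lambda/s)$. For $y=0$ we take the pair $(1,0)$.

\begin{claim}\label{clm:sphere}
We have $\E I\le2d\delta^{-d}$ and $\hat\lambda\le\norm y+s$. For every $u\in\reals^d$,
\[
  \E\norm{V_{\delta,s}(y)-u}^2\le\norm{y-u}^2+\delta^2\norm u^2+s^2 .
\]
\end{claim}

The error term involves the norm of the comparator $u$ and not that of $y$. We will
therefore need no sharp bound on the norms of the iterates.

\section{The RAMP Algorithm}

We call our method \emph{R}ecentered \emph{A}cceleration at \emph{M}inimal
\emph{P}recision, or RAMP. We describe it for $L=R=1$. The general case follows on
replacing $f$ by $f(R\,\cdot)/(LR^2)$, which divides both $\eps$ and $\sigma$ by $LR$.

The method works in stages. A stage approximately minimizes
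$f(w)+\norm{w-p}^2/(2\kappa)$ for an \emph{anchor} $p$, and its result is the anchor of
the next stage, in which $\kappa$ is smaller. Ignoring constants, the bits are spent as
follows. An error of $\eps\kappa$ in the anchor changes the gradient of the regularizer
by $\eps$, so the anchor needs only $\log_2(1/\eps)-\log_2\kappa$ bits per parameter.
Over $n$ accelerated steps with unbiased rounding, the iterate needs $\frac32\log_2n$
further bits and the momentum sequence needs $\frac12\log_2n$. For $n=\sqrt\kappa$ the
total is $\log_2(1/\eps)$.

This count hides an additive constant. To recover it, we split a stage into short
\emph{bursts}, each confined to a small ball around a \emph{center} $c$. Halving the
length of the bursts saves one bit per parameter and doubles the running time. Once
$\kappa$ is a constant there is nothing left to accelerate, and we finish by gradient
descent on a spherical code. Algorithm~\ref{alg:burst} gives a single burst.

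\begin{algorithm}[H]
\caption{\textsc{Burst}$(h,p,r,c;\,n,\rho,\beta)$}\label{alg:burst}
\begin{algorithmic}[1]
\State set $s_c=\sqrt\beta\,\rho$,\; $s_z=s_c/n^{1/2}$,\; $s_x=s_c/n^{3/2}$,\; $x_0=z_0=c$
\For{$t=1,\ldots,n$}
  \State receive a gradient $g_t$ of $h$ at
     $y_t=\frac{t-1}{t+1}x_{t-1}+\frac2{t+1}z_{t-1}$ with variance at most $s_x^2$
  \State $z'\gets z_{t-1}-\frac t8g_t$;\quad
     $x'\gets\frac{t-1}{t+1}x_{t-1}+\frac2{t+1}z'$
  \State $z_t\gets c+Q_{s_z}(z'-c)$;\quad $x_t\gets c+Q_{s_x}(x'-c)$;\quad $\tau\gets t$
  \State \textbf{if} $\norm{z_t-c}>\rho$ \textbf{then} leave the loop
     \Comment{the burst \emph{escapes}}
\EndFor
\State \Return $c^+=p+Q_{s_c}\big(\Pi_r(\tfrac12(c+z_\tau)-p)\big)$
\end{algorithmic}
\end{algorithm}

A burst stores the three offsets $c-p$, $z_t-c$ and $x_t-c$. The query $y_t$ is decoded
from them. The new center is computed within round $\tau$, so a vector $z_\tau$ that has
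escaped is never stored.

The full method has a parameter $\alpha\in(0,1]$ and two absolute constants
$C_0,C_1\ge1$, which are fixed in the proof. Put
\[
  a=\frac{\alpha}{100},\qquad \kappa_j=\frac{a^{j-1}}{\eps},\qquad
  r_j=2a^j=2a\eps\kappa_j,\qquad S=\max\{j:\kappa_j\ge C_1a^{-26}\},
\]
\[
  \theta_j=\frac{a^2}{(1+\min\{j,S-j\})^2},\qquad
  n_j=\Big\lfloor\frac{a\,\theta_j^6\sqrt{\kappa_j}}{C_0}\Big\rfloor,\qquad
  J_j=\Big\lceil\frac{64\kappa_j}{n_j^2}\ln\frac3{\theta_j^3}\Big\rceil .
\]
Also put $K=4C_1a^{-24}$, $k_0=\lceil20K^2/a\rceil$ and $\delta=(1-9a)\eps$. The number
$\theta_j$ is the relative accuracy of stage $j$, and these numbers must have a small
sum. The early stages have no time to spare and the late stages have no bits to spare,
so we ask the most of the middle ones.

\begin{algorithm}[H]
\caption{RAMP}\label{alg:ramp}
\begin{algorithmic}[1]
\State initialize $p_0=w_0=0$ and $k=\lceil20/(a\eps^2)\rceil$
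\If{$\eps\le1/(2k_0)$}
  \For{$j=0,\ldots,S$}
    \State set $h_j(w)=f(w)+\norm{w-p_j}^2/(2\kappa_j)$ and $c\gets p_j$
    \State repeat $J_j$ times:\;
      $c\gets\textsc{Burst}(h_j,p_j,r_j,c;\,n_j,\,r_jn_j/\sqrt{\kappa_j},\,\theta_j^3/400)$
    \State $p_{j+1}\gets Q_{\theta_jr_j}(c)$, and discard $p_j$
  \EndFor
  \State $w_0\gets p_{S+1}$;\quad $k\gets k_0$
\EndIf
\For{$t=0,\ldots,k-1$}
  \State receive a gradient $g_t$ of $f$ at $w_t$ with variance at most $a^2\eps^2/(20k)$
  \State \textbf{if} $\norm{g_t}\le(1-a)\eps$ \textbf{then} \Return $w_t$
  \State $w_{t+1}\gets V_{\delta,a\eps}(w_t-g_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

The method gives up and outputs $0$ if the last loop ends without returning, or if the
quantizer ever produces $I>40kd\delta^{-d}$ or $\hat\lambda>7+3k$.

\begin{theorem}\label{thm:main}
Let $N=LR/\eps\ge1$ and $\alpha\in(0,1]$. RAMP is an $M$-bit optimizer with
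\[
  M\le d\,(\log_2N+\alpha)+O\big(\log(2dN/\alpha)\big).
\]
For every $f\in\mathcal F(L,R)$ it outputs an $\eps$-stationary point with probability at
least $3/4$. It uses at most
\[
  \poly(1/\alpha)\sqrt N\ \text{ rounds}\qquad\text{and}\qquad
  \poly(1/\alpha)\Big(\sqrt N+\frac{\sigma^2}{\eps^2}\log^9(2N)\Big)\ \text{ samples.}
\]
\end{theorem}

By Claim~\ref{clm:size}(i), the threshold of $\log_2N$ bits per parameter is exact. Even
with unlimited memory, deterministic methods need $\Omega(\sqrt N)$ gradients in high
dimension~\cite{nemirovski}, and $\Omega(\sigma^2/\eps^2)$ samples are
necessary~\cite{foster}.

Before proving the theorem we establish two claims, one for a burst and one for a stage.

\begin{claim}\label{clm:burst}
Let $0<\rho\le r$ and $0<\beta\le1/4$, and let $c$ be $p$ or the output of an earlier burst
with the same parameters. Whatever gradients are received, the three offsets take at most
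\[
  d\Big(\log_2\frac{r\,n^2}{\rho\,\beta^{3/2}}+14\Big)
\]
bits, and $\norm{x_\tau-c}\le2\rho$ unless the burst escapes. If $h$ is convex and
$2$-smooth and has a minimizer $u$ with $\norm{u-p}\le r$, then
\[
  \E\norm{c^+-u}^2\le\norm{c-u}^2-\E P+2\beta\rho^2,
  \quad\text{where}\quad
  P=\frac{\tau^2}{16}\big(h(x_\tau)-h(u)\big)+\frac14\norm{z_\tau-c}^2 .
\]
\end{claim}

\begin{proof}
We have $\norm{c-p}\le r+s_c\le2r$. As long as the burst has not escaped,
$\norm{z_t-c}\le\rho$ and $\norm{z'-c}\le\rho+s_z$. Since $x'$ is a convex combination of
$x_{t-1}$ and $z'$, induction gives $\norm{x_t-c}\le\rho+s_z+ts_x\le2\rho$. By
Claim~\ref{clm:scalar} the offsets take
$\log_2\frac{2r}{s_c}+\log_2\frac{\rho}{s_z}+\log_2\frac{2\rho}{s_x}+12$ bits per
parameter, which is the stated amount.

Let $\eta_t=t/8$ and $A_t=t(t+1)/16$. Then $A_t=A_{t-1}+\eta_t$, $\eta_t/A_t=2/(t+1)$ and
$\eta_t^2/A_t\le1/4$. Note that
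\[
  A_t(x'-y_t)=\eta_t(z'-z_{t-1})=A_{t-1}(x_{t-1}-y_t)+\eta_t(z'-y_t).
\]
Using smoothness and then convexity at $y_t$,
\begin{align*}
  A_th(x')&\le A_th(y_t)+A_t\ip{\nabla h(y_t)}{x'-y_t}+A_t\norm{x'-y_t}^2\\
  &\le A_{t-1}h(x_{t-1})+\eta_th(u)+\eta_t\ip{\nabla h(y_t)}{z'-u}
     +\tfrac14\norm{z'-z_{t-1}}^2 .
\end{align*}
Write $\nabla h(y_t)=g_t-\zeta_t$. The two parts of the inner product satisfy
\begin{align*}
  \eta_t\ip{g_t}{z'-u}&=\tfrac12\norm{z_{t-1}-u}^2-\tfrac12\norm{z'-u}^2
     -\tfrac12\norm{z'-z_{t-1}}^2,\\
  -\eta_t\ip{\zeta_t}{z'-u}&\le-\eta_t\ip{\zeta_t}{z_{t-1}-u}+\eta_t^2\norm{\zeta_t}^2
     +\tfrac14\norm{z'-z_{t-1}}^2 .
\end{align*}
Unbiased rounding increases the expectation of $h(x')$ by at most $s_x^2$, and that of
$\norm{z'-u}^2$ by at most $s_z^2$. Hence
$\Phi_t=A_t(h(x_t)-h(u))+\frac12\norm{z_t-u}^2$ satisfies
\[
  \E[\Phi_t\mid\text{past}]\le\Phi_{t-1}+(\eta_t^2+A_t)s_x^2+\tfrac12s_z^2
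  \le\Phi_{t-1}+\beta\rho^2/n .
\]
Since $\tau\le n$ is a stopping time, $\E\Phi_\tau\le\frac12\norm{c-u}^2+\beta\rho^2$.
Moreover,
\[
  \norm{\tfrac12(c+z_\tau)-u}^2
  =\tfrac12\norm{c-u}^2+\tfrac12\norm{z_\tau-u}^2-\tfrac14\norm{z_\tau-c}^2
  \le\tfrac12\norm{c-u}^2+\Phi_\tau-P .
\]
The projection does not increase the distance to $u$, and the final rounding adds at most
$s_c^2=\beta\rho^2$ to its expected square.
\end{proof}

The term $\frac14\norm{z_\tau-c}^2$ comes from restarting at the midpoint. It turns an
escape into progress, which is what allows us to confine a burst to a ball that need not
contain $u$.

\begin{claim}\label{clm:stage}
Let $h$ be $2$-smooth and $(1/\kappa)$-strongly convex, with minimizer $u$ and
$\norm{u-p}\le r$. Let $0<\theta<1$ and suppose that $q=n^2/\kappa\le\theta^3/25$. Starting
from $c=p$, run $\lceil(64/q)\ln(3/\theta^3)\rceil$ bursts with $\rho=r\sqrt q$ and
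$\beta=\theta^3/400$. Then the last center satisfies $\norm{c-u}\le\theta r$ with
probability at least $1-\theta$.
\end{claim}

\begin{proof}
Every center satisfies $\norm{c-u}\le3r$. If a burst escapes, then
$P\ge\rho^2/4\ge q\norm{c-u}^2/36$. Otherwise $\tau=n$ and $\norm{x_n-c}\le2\rho$, so by
strong convexity
\[
  P\ge\frac q{32}\norm{x_n-u}^2\ge\frac q{64}\norm{c-u}^2-\frac q8\rho^2 .
\]
The last lower bound therefore holds in both cases, and Claim~\ref{clm:burst} gives
\[
  \E\norm{c^+-u}^2\le\Big(1-\frac q{64}\Big)\norm{c-u}^2+q\Big(2\beta+\frac q8\Big)r^2 .
\]
After the stated number of bursts, the expected squared distance is at most
$(\theta^3/3+128\beta+8q)r^2\le\theta^3r^2$. Now apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $L=R=1$, so that $N=1/\eps$. In Steps 1--3 we suppose that $\eps\le1/(2k_0)$, so that
the stages are run. Then $\kappa_0\ge2k_0\ge C_1a^{-26}$, and $0\le S=O(\log N)$.

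\emph{Step 1: memory of the stages.}
We always have $\norm{p_{j+1}-p_j}\le3r_j$, so every anchor has norm at most $7$. The
numbers $\theta_jr_j$ decrease with $j$. By Claim~\ref{clm:scalar}, either of $p_j$ and
$p_{j+1}$ can thus be stored in $\log_2(7/(\theta_jr_j))+4$ bits per parameter. Adding the
offsets from Claim~\ref{clm:burst}, stage $j$ uses at most
\[
  \log_2\frac{n_j\sqrt{\kappa_j}}{r_j\,\theta_j^{11/2}}+O(1)
  \;\le\;\log_2\frac{a\kappa_j}{C_0r_j}+O(1)
  \;=\;\log_2\frac1{2C_0\eps}+O(1)
\]
bits per parameter, where the $O(1)$ depends on neither $C_0$ nor $C_1$. Fix $C_0$ so that
this is at most $\log_2(1/\eps)$. With $i=S-j$ we have
$a\theta_j^6\sqrt{\kappa_j}\ge\sqrt{C_1}\,10^i/(1+i)^{12}$. Fix $C_1$ so that this is at
least $C_0$ for all $i\ge0$. Then $n_j\ge1$ for all $j$.

\emph{Step 2: cost of the stages.}
Stage $j$ takes at most
\[
  n_jJ_j=O\Big(\frac{\kappa_j}{n_j\theta_j}\Big)
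  =O\Big(\frac{\sqrt{\kappa_j}}{a\theta_j^7}\Big)
  \le\poly(1/a)\,(1+j)^{14}\,10^{-j}\sqrt N
\]
rounds, and these sum to $\poly(1/a)\sqrt N$. Its batch size is
$1+O(\sigma^2n_j\kappa_j/(\theta_j^3r_j^2))$. Beyond one sample per round it therefore uses
\[
  O\Big(\frac{\sigma^2\kappa_j^2}{\theta_j^4r_j^2}\Big)
  \le\poly(1/a)\,(1+S)^8\,\frac{\sigma^2}{\eps^2}
\]
samples. Summing over the $S+1$ stages gives the stated bound.

\emph{Step 3: outcome of the stages.}
Let $u_j$ minimize $h_j$, so that $p_j-u_j=\kappa_j\nabla f(u_j)$. For any point $v$,
monotonicity of $\nabla f$ gives
\[
  \big\langle\nabla f(u_j)-\nabla f(v),\ (p_j-v)/\kappa_j-\nabla f(u_j)\big\rangle\ge0 .
\]
In other words, $\nabla f(u_j)$ lies in the ball that has $\nabla f(v)$ and
$(p_j-v)/\kappa_j$ as the ends of a diameter. Hence
\begin{equation}\label{eq:prox}
  \norm{\nabla f(u_j)}\le\norm{\nabla f(v)}+\norm{p_j-v}/\kappa_j .
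\end{equation}
Taking $j=0$ and $v=w^\star$ gives $\norm{\nabla f(u_0)}\le a\eps$ and $\norm{u_0}\le1$.

Say that stage $j$ succeeds if $\norm{p_{j+1}-u_j}\le2\theta_jr_j$. In that case, for $j<S$,
inequality~\eqref{eq:prox} with $v=u_j$ gives
$\norm{\nabla f(u_{j+1})}\le\norm{\nabla f(u_j)}+4\theta_j\eps$. Also
$\sum_j\theta_j\le4a^2$. So if all stages before $j$ succeed, then
$\norm{\nabla f(u_j)}\le2a\eps$, and therefore $\norm{u_j-p_j}\le r_j$.
Claim~\ref{clm:stage} then applies, because $\kappa_j\ge1$ and
$n_j^2/\kappa_j\le a^2\theta_j^{12}$. It shows that stage $j$ succeeds with conditional
probability at least $1-\theta_j$.

With probability at least $1-4a^2$, all stages succeed. In that event
$\norm{u_S}\le1+\sum_j2\theta_jr_j+\sum_{j\ge1}r_j$. Since $\kappa_S<C_1a^{-27}$, we obtain
\begin{equation}\label{eq:warm}
  \norm{\nabla f(u_S)}\le2a\eps,\qquad\norm{u_S}\le1+3a,\qquad
  \norm{w_0-u_S}\le4a^3\eps\kappa_S\le K\eps .
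\end{equation}

\emph{Step 4: the final phase.}
We compare $w_t$ with an exact gradient descent trajectory $v_{t+1}=v_t-\nabla f(v_t)$,
which exists only in the analysis. If the stages were run, we condition on~\eqref{eq:warm}
and take $v_0=u_S$. Otherwise we take $v_0=w^\star$. In both cases $k\le\poly(1/a)$ and
\begin{equation}\label{eq:start}
  \norm{w_0-v_0}^2\le a\eps^2k/20 .
\end{equation}
Cocoercivity of the gradient of a $1$-smooth convex function gives, for all $w$ and $v$,
\begin{equation}\label{eq:coco}
  \norm{(w-\nabla f(w))-(v-\nabla f(v))}^2\le\norm{w-v}^2-\norm{\nabla f(w)-\nabla f(v)}^2 .
\end{equation}
In particular $\norm{\nabla f(v_t)}=\norm{v_{t+1}-v_t}$ does not increase, so it stays at
most $2a\eps$. We also have $\norm{v_t}\le1+4a$ for $t\le k$: in the first case because
$2a\eps k_0\le a$, and in the second because $v_t=w^\star$.

Consider the last loop run for all $k$ rounds, without returning or giving up, and let
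$\Psi_t=\norm{w_t-v_t}^2$. Claim~\ref{clm:sphere} with $u=v_{t+1}$, together
with~\eqref{eq:coco} and the bound on the noise, gives
\begin{equation}\label{eq:drift}
  \E[\Psi_{t+1}\mid\text{past}]\le\Psi_t-\norm{\nabla f(w_t)-\nabla f(v_t)}^2
  +\delta^2\norm{v_{t+1}}^2+2a^2\eps^2 .
\end{equation}
Here $\delta\norm{v_{t+1}}\le(1-5a)\eps$. Let $t_*$ be the first $t<k$ with
$\norm{\nabla f(w_t)}\le(1-2a)\eps$, and let $t_*=k$ if there is none. In each round before
$t_*$, the expected decrease of $\Psi_t$ is at least
\[
  \big((1-4a)^2-(1-5a)^2-2a^2\big)\eps^2\ge a\eps^2 .
\]
By~\eqref{eq:start} and optional stopping, $\E t_*\le k/20$.

Markov's inequality now bounds the probability of each of the following events by $1/20$:
that $t_*=k$; that the noise in some round exceeds $a\eps$ in norm; and that some index $I$
exceeds $40kd\delta^{-d}$. Suppose that none of them occurs. By~\eqref{eq:coco} with
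$v=w^\star$ we have $\norm{w_t-\nabla f(w_t)}\le\norm{w_t}+2$. Hence
$\norm{w_{t+1}}\le\norm{w_t}+3$, and $\hat\lambda$ never exceeds $7+3k$. The method
therefore does not give up, and it returns by round $t_*$. The returned point satisfies
$\norm{\nabla f(w_t)}\le\norm{g_t}+a\eps\le\eps$. The total probability of failure is at most
$4a^2+3/20<1/4$.

The final phase takes $\poly(1/a)$ rounds and $\poly(1/a)(1+\sigma^2/\eps^2)$ samples. Its
first point is stored as in Step~1. Each later point takes
$d\log_2(1/\delta)+O(\log(dN/a))$ bits, and $\log_2(1/\delta)\le\log_2N+\alpha$. All the
counters together take $O(\log(N/a))$ bits.
\end{proof}

\section{The TAG Algorithm}

We turn to second moments, in online optimization over $[-1,1]^d$ with
$\norm{g_t}_\infty\le G$. Adagrad has regret $O(\sum_i\sqrt{\gamma_T(i)})$, where
$\gamma_t(i)=\sum_{s\le t}g_s^2(i)$. Our method is \emph{T}railing-zeros
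\emph{A}da\emph{G}rad, or TAG.

Let $b\ge2$. A $b$-bit word $m\in\{1,\ldots,2^b-1\}$ represents the weight $2^{1-b}m-1$. We
say that the weight has \emph{level} $j$ if $m$ ends in exactly $b-1-j$ zeros. The weights of
level $j$ form the set $\Lambda_j$ of midpoints of $2^j$ equal subintervals of $[-1,1]$.
Level $j$ has learning rate $1/H_j$, where
\[
  H_j=4^j\,2^{-b}G,\qquad j=0,\ldots,b-1 .
\]
Thus a weight with a high learning rate lies on a coarse grid. The rates are chosen so that
the cost of one rounding, which is of order $H_j4^{-j}$, is the same at every level.

\begin{algorithm}[H]
\caption{TAG}\label{alg:tag}
\begin{algorithmic}[1]
\State initialize $w_1=0$
\For{$t=1,2,\ldots$ and every $i$ with $g_t(i)\ne0$}
  \State read the level $j$ of $w_t(i)$, and draw $U$ uniformly from $(0,1]$
  \State \textbf{while} $j<b-1$ and $H_j<|g_t(i)|/\sqrt U$ \textbf{do} $j\gets j+1$
  \State clip $w_t(i)-g_t(i)/H_j$ to the interval $[-1+2^{-j},\,1-2^{-j}]$
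  \State round the result without bias to an adjacent point $w_{t+1}(i)$ of $\Lambda_j$
\EndFor
\end{algorithmic}
\end{algorithm}

Weights with zero gradient are left unchanged. Below, $\norm{g}_0$ is the number of nonzero
entries of $g$.

\begin{theorem}\label{thm:tag}
The state of TAG consists of its weights alone. For convex losses with
$\norm{g_t}_\infty\le G$, which may depend on the past, and for every $T$ and every fixed
$u\in[-1,1]^d$,
\[
  \E\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big)
  \le48\sum_{i=1}^d\E\sqrt{\gamma_T(i)}+9\cdot2^{-b}G\sum_{t=1}^T\E\norm{g_t}_0 .
\]
\end{theorem}

The second term is at most $9\cdot2^{-b}GdT$. By Claim~\ref{clm:size}(ii), a term of this
order is necessary for every method with $bd$ bits.

\begin{proof}
By convexity it suffices to bound $\E\sum_tg_t(w_t-u)$ for a single coordinate, whose index
we drop. Put $\nu=2^{-b}G$. Call a round active if $g_t\ne0$, and let $n$ be the number of
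active rounds. Let $h_t$ be the value of $H_j$ at the level of $w_{t+1}$, so that
$\nu=h_0\le h_1\le\cdots$.

Consider an active round that uses level $j$, and let $u_j$ be $u$ clipped to the interval
of that level. The rounding has variance at most $4^{-j}$. Taking the expectation over the
rounding alone,
\[
  g_t(w_t-u_j)\le\frac{h_t}2\Big((w_t-u_j)^2-\E(w_{t+1}-u_j)^2\Big)
  +\frac{g_t^2}{2h_t}+\frac\nu2 .
\]
Also $g_t(u_j-u)\le2^{-j}|g_t|\le g_t^2/(2h_t)+\nu/2$. The squared distances telescope over
the rounds that use level $j$, and contribute at most $2H_j$. Since the $H_j$ grow by factors
of four,
\begin{equation}\label{eq:tag}
  \E\sum_tg_t(w_t-u)\le\E\Big[\frac83h_T\mathbf 1_{n>0}+\sum_t\frac{g_t^2}{h_t}+\nu n\Big].
\end{equation}

Next, conditionally on the past and on $g_t\ne0$,
\[
  \E[g_t^2/h_t]\le\E[h_t\mathbf 1_{h_t>h_{t-1}}]+4\nu .
\]
There are three cases. If the weight is already at the top level, then
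$g_t^2/h_t\le G^2/H_{b-1}=4\nu$. If $|g_t|>h_{t-1}$, the level rises surely, and
$h_t\ge|g_t|$ because $H_{b-1}\ge G$. In the remaining case the level rises with probability
$g_t^2/h_{t-1}^2$, so the right side is at least $g_t^2/h_{t-1}$. Since
$\sum_th_t\mathbf 1_{h_t>h_{t-1}}\le\frac43h_T\mathbf 1_{n>0}$, the right side
of~\eqref{eq:tag} is at most $\E[4h_T\mathbf 1_{n>0}+5\nu n]$.

Finally, $h_T\le\nu+4X$, where $X=\max_t|g_t|/\sqrt{U_t}$ and $U_t$ is the uniform variable
of round $t$. The value $\gamma_t$ is determined before $U_t$ is drawn. Hence for $y>0$,
\[
  \Pr[X>y]\le\Pr[\gamma_T>y^2]+\E\sum_t\mathbf 1_{\gamma_t\le y^2}\frac{g_t^2}{y^2}
  \le\Pr[\gamma_T>y^2]+\E\min\Big\{1,\frac{\gamma_T}{y^2}\Big\}.
\]
Integrating over $y$ gives $\E X\le3\,\E\sqrt{\gamma_T}$. The coordinate therefore
contributes at most $48\,\E\sqrt{\gamma_T}+9\nu\,\E n$.
\end{proof}

\section{Discussion}\label{sec:discussion}

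\paragraph{Computation.}
The spherical code in the final phase of RAMP takes exponential time to search, and the
constants in Theorem~\ref{thm:main} are large. The code is needed only for the last few
bits. Suppose that we take $\alpha=1$ and replace $V_{\delta,a\eps}$ by
$Q_{\eps/2}\circ\Pi_2$. Then~\eqref{eq:drift} holds with $\eps^2/4$ in place of
$\delta^2\norm{v_{t+1}}^2$, and the convergence proof is unchanged. This variant needs no
public randomness, performs $O(d)$ arithmetic operations per round, and stores at most
$\log_2N+7$ bits per parameter besides its counters.

\paragraph{Function values.}
The same tools apply when accuracy is measured by $f(w)-f(w^\star)$. The following is
proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:values}
Let $f$ be convex with a minimizer of norm at most $1$, let the (sub)gradients be exact, and
let $\eps,\alpha\in(0,1]$.

(i) If $f$ is $1$-Lipschitz, expected error $\eps$ is attained in $O(1/(\alpha\eps^2))$
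rounds with $d(\log_2(1/\eps)+\alpha)+O(\log(2d/(\alpha\eps)))$ bits. Every method with this
guarantee needs at least $d\log_2(1/\eps)-2$ bits.

(ii) If $f$ is $1$-smooth, then for each integer $1\le n\le\eps^{-1/2}$, error $\eps$ is
attained with probability at least $2/3$ in $O(1/(n\eps))$ rounds with
$d(\log_2(n/\sqrt\eps)+O(1))+O(\log(2/\eps))$ bits. Every method with this guarantee needs at
least $d\log_2(1/\sqrt{2\eps})-1$ bits.
\end{proposition}

For Lipschitz functions the threshold is again exact, and it is reached at the usual rate of
the subgradient method. For smooth functions, each bit above the size of the output halves
the number of rounds, until Nesterov's rate is reached at twice that size. We have not been
able to decide whether this factor of two is necessary.

\paragraph{Comparison with SM3.}
Take an $m\times m$ weight matrix whose gradients are diagonal with entries $\pm1$. With the
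cover by rows and columns, the bound of SM3 is of order $m^2\sqrt T$. Adagrad's bound is of
order $m\sqrt T$, and so is that of TAG once $b\ge\frac12\log_2T$. On the other hand, SM3 is
deterministic, has a smaller constant, and needs no bound $G$ in advance. It also leaves the
representation of the weights untouched, whereas both of our methods depend on controlling
it.

\section{Summary}

We determined the memory needed to find stationary points of smooth convex functions. It is
$\log_2(LR/\eps)$ bits per parameter, the size of the answer, and the accelerated rate does
not raise this threshold. We also showed that Adagrad's regret bound requires no storage
besides the weights. In both cases the optimizer's state occupies digits of the weights that
are not yet needed.

Two questions remain. The first is the factor of two in
Proposition~\ref{prop:values}(ii). The second is whether such schemes are useful for training
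deep networks, which we have not tested.

\appendix

\section{Omitted Proofs}\label{app}

\subsection{Proof of Claim~\ref{clm:size}}

\begin{proof}
Once the public string is fixed, an $M$-bit optimizer can decode at most $2^M$ points.

For (i), let $f(w)=\frac L2\norm{w-u}^2$ with $u$ uniform in the ball of radius $R$. Success
requires one of these points to lie within $\eps/L$ of $u$. This has probability at most
$2^M(\eps/(LR))^d$.

For (ii), let $u$ be uniform in the cube. An $\ell_1$ ball of radius $\varrho d$ has volume
$(2\varrho d)^d/d!\le(2e\varrho)^d$. For $\varrho=2^{-b}/(2e)$, a union of $2^{bd}$ such balls
covers at most half of the cube. So the expected regret in each round is at least
$G\varrho d/2\ge2^{-b}Gd/11$.
\end{proof}

\subsection{Proof of Claim~\ref{clm:scalar}}

\begin{proof}
The first statement is immediate. For the second, write the vector as $(s/\sqrt d)m$ with
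$m\in\mathbb Z^d$, so that $\norm m_1\le d\rho/s$. Let $j=\lceil\log_2(\rho/s)\rceil$. We use
the Golomb--Rice code. For each $i$ it stores the sign of $m_i$, the $j$ lowest bits of
$|m_i|$, and the quotient $\lfloor|m_i|/2^j\rfloor$ in unary followed by a separator. The
total length is at most $d(j+2)+\norm m_1/2^j\le d(j+3)$.
\end{proof}

\subsection{Proof of Claim~\ref{clm:sphere}}

\begin{proof}
We may assume $y\ne0$. Let $\omega_d$ be the volume of the unit ball in $\reals^d$. The cap of
acceptable vectors projects onto a $(d-1)$-dimensional ball of radius $\delta$, so its area is
at least $\omega_{d-1}\delta^{d-1}$. The sphere has area $d\omega_d\le2d\omega_{d-1}$. Hence
$I$ is geometric with mean at most $2d\delta^{-d}$.

By definition $\lambda^2\le(1-\delta^2)\norm y^2$, which gives the bound on $\hat\lambda$. The
component of $\lambda\xi_I$ along $y$ equals $(1-\delta^2)y$, and its orthogonal component has
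mean zero by symmetry. Therefore
\begin{align*}
  \E\norm{V_{\delta,s}(y)-u}^2
  &\le(1-\delta^2)\norm y^2+s^2-2(1-\delta^2)\ip yu+\norm u^2\\
  &=(1-\delta^2)\norm{y-u}^2+\delta^2\norm u^2+s^2 .\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Proposition~\ref{prop:values}}

\begin{proof}
(i) Let $a=\alpha/100$, $\delta=(1-a)\eps$ and $k=\lceil1/(a\eps^2)\rceil$. Starting from
$w_0=0$, iterate $w_{t+1}=V_{\delta,a\eps}(w_t-\delta g_t)$, and stop at a uniformly random
$t\in\{0,\ldots,k-1\}$. By Claim~\ref{clm:sphere} and convexity,
\[
  2\delta\,\E[f(w_t)-f(w^\star)]
  \le\E\norm{w_t-w^\star}^2-\E\norm{w_{t+1}-w^\star}^2+2\delta^2+a^2\eps^2 .
\]
Averaging over $t$, the expected error is at most
$\delta+(a+a^2)\eps^2/(2\delta)\le(1-a/3)\eps$. We always have $\hat\lambda\le2k$. If an index
exceeds $6kd\delta^{-d}/(a\eps)$, we output $0$ instead. This happens with probability at most
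$a\eps/3$ and has error at most $1$. The upper bound follows.

For the lower bound, let $f(w)=\norm{w-u}$ with $u$ uniform in the unit ball. The error is at
most $x$ with probability at most $2^Mx^d$. Its expectation is therefore at least
$\frac d{d+1}2^{-M/d}$, which gives $M\ge d\log_2(1/\eps)-2$.

(ii) Run bursts on $h=f$ with $p=0$, $r=1$, $\rho=n\sqrt\eps$ and $\beta=10^{-3}$, starting from
$c=0$. Stop after a uniformly random one of the first $\lceil1/(\beta\rho^2)\rceil$ bursts.
Output its $x_\tau$, or $0$ if it escaped. Summing Claim~\ref{clm:burst} over the bursts shows
that the chosen one has $\E P\le3\beta\rho^2$. So $P\le9\beta\rho^2$ with probability at least
$2/3$. In that event the burst does not escape, since $9\beta<1/4$, and
$f(x_n)-f(w^\star)\le144\beta\eps\le\eps$. The number of rounds is
$O(n/\rho^2)=O(1/(n\eps))$, and the memory bound is that of Claim~\ref{clm:burst}.

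For the lower bound, a point with error at most $\eps$ is $\sqrt{2\eps}$-stationary, so
Claim~\ref{clm:size}(i) applies.
\end{proof}

\end{document}
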